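\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[shortlabels]{enumitem}
\usepackage[vlined,ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem*{remark}{Remark}

\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Zd}{\mathcal{Z}^{\dagger}}
\newcommand{\Tab}{\mathcal{L}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\NE}{\mathrm{NE}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{Hypothesis Testing with Random Patience in General Games:
Equilibrium Selection by Any Welfare Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
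Yang and Wu (2025) showed that players who test their beliefs episodically, and explore at a utility-dependent rate, select approximate Nash equilibria that maximize the smallest transformed utility. We show that this max-min criterion comes from one feature of their dynamics: the waiting time until a player explores is geometric. We let this waiting time, the player's \emph{patience}, follow any law that depends on her own anticipated utility. The long-run frequency of a consistent state is then proportional to the expected minimum of the players' patience, up to an explicit factor that does not depend on the laws. For every continuous welfare function, and for the leximin order, we construct game-independent laws whose stochastically stable states are exactly the optimal consistent states. With larger hypothesis sets, the same mechanism gives a single rule that almost surely spends asymptotically all of its time near the welfare-optimal \emph{exact} Nash equilibria. This holds in every finite game if actions are observed, and in every game with a strongly connected influence graph if players see only their own payoffs.
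\end{abstract}

\section{Introduction}

Which social objectives can a group of learners pursue when each of them knows only her own utility? A learning rule that reaches equilibrium also ranks equilibria, through the time it spends at each. This paper shows that in learning by hypothesis testing, every continuous ranking of utility vectors can be obtained by changing only how long players wait before they experiment.

Selection by vanishing noise goes back to \citet{KMR1993} and \citet{Young1993}. Hypothesis testing \citep{FY2003} and regret testing \citep{FY2006,GL2007} lead to approximate Nash equilibria, but do not rank them by welfare. In interdependent games \citep{Young2009}, payoff-based rules with content and discontent moods maximize the sum of payoffs, either over pure equilibria \citep{PY2012} or over action profiles \citep{MYP2014}. If players can broadcast a bit, they can maximize a sum of transformed values over the approximate pure stationary equilibria of a stochastic game \citep{KDS2026}. \citet{Jindani2022} adds payoff-dependent experimentation to hypothesis testing and obtains the max-min and Kalai--Smorodinsky solutions in two-player repeated games. Our starting point is the theorem of \citet{YW2025}, which covers mixed equilibria and any number of players: the stochastically stable states of their dynamics are the consistent states that maximize $\min_i f_i(v_i)$, where $v_i$ is player $i$'s anticipated utility and $f_i$ is an increasing transformation. \citet{WW2026} extend that theorem to Markov games with noisy observations, with the same criterion.

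Each of these welfare criteria is a sum or a minimum of individual terms. Objectives that compare players by rank, such as median utility or Gini-type averages, are not of this form. \citet{YW2025} leave open which refinements arise from other forms of exploration. Their theorem also needs a richness assumption on best responses, and it optimizes over a set of states that can miss the best Nash equilibrium (Example~2 below). \citet{BL1996} showed that state-dependent mutation rates can select any long-run outcome, but those rates are tailored to the game and to the whole state. Here a player's rule may depend only on her own utility, and the same rule must work across games.

We keep the testing and resampling steps of \citet{YW2025}. When a player adopts a belief, she privately draws a positive integer, her \emph{patience}. She drops the belief when a test rejects it, or when it has passed that many tests. Geometric patience gives back the original dynamics. Any other law amounts to an exploration probability that varies with the age of the belief.

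We prove three results. First, the long-run frequency of a consistent state is proportional to the expected minimum of the players' patience at that state, up to a factor that is the same for all patience laws (Theorem~\ref{thm:weights}). This bound is non-asymptotic. It contains the max-min theorems of \citet{YW2025} and \citet{WW2026}, and gives the exact order of every stationary probability in their models. Second, the minimum can be replaced by any continuous welfare function, or by the leximin order, with no other change to the rule than the patience laws and the length of an epoch (Theorem~\ref{thm:welfare}). Third, after enlarging the hypothesis sets, we remove both the richness assumption and the approximation. One rule converges almost surely, in frequency, to the welfare-optimal exact Nash equilibria of every game. A payoff-based version does so under a condition weaker than interdependence (Theorem~\ref{thm:exact}).

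The reason is as follows. After the players resample together, their beliefs have the same age, so age is a common index that nobody has to announce. We divide ages into blocks and assign a box of utility vectors to each block. A player is more likely to stay through a block if her own utility fits the box. The block then adds appreciably to the expected lifetime of the state only if every player's utility fits, and its length determines how much it adds. The difficulty is that players usually do not resample together, so some of them carry old patience into new states. Moreover, the number of possible ages grows as the noise vanishes, which puts the process outside the resistance-tree theorem of \citet{Young1993}. We use a renewal argument that holds conditionally on all patience draws.

The effect does not require elaborate laws. Suppose that a player explores at her $t$-th passed test with probability about $\beta/(t+\theta)$, where $\theta$ is large and increases with her utility. As $\beta$ decreases from $1$ to $1/n$, the selected criterion moves from max-min to utilitarian through rank-weighted averages (Corollary~\ref{cor:laws}).

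\section{Model and Preliminaries}

\subsection{The Game and the Welfare Criterion}

The game has players $I=\{1,\dots,n\}$ with $n\ge2$, action sets $A_i$ with $2\le|A_i|\le d$, and payoffs $u_i:\prod_jA_j\to[0,1]$. We write $\Delta_i$ for the mixed strategies of player $i$, $\Delta=\prod_i\Delta_i$, and $U(\pi)=(U_i(\pi))_{i\in I}$ for the expected payoffs. The grid $\Delta_i^M$ consists of the strategies whose probabilities are multiples of $1/M$. A profile $\pi$ is an \emph{$\epsilon$-Nash equilibrium} if $U_i(\pi)\ge U_i(a_i,\pi_{-i})-\epsilon$ for all $i$ and $a_i$.

A \emph{welfare function} is a continuous map $W:[0,1]^n\to\mathbb{R}$. Let $\omega$ be its modulus of continuity in the sup norm. Let $\NE_W$ be the set of Nash equilibria that maximize $W(U(\pi))$ among all Nash equilibria, pure or mixed. It is nonempty by compactness. The \emph{leximin order} compares two utility vectors by sorting each increasingly and comparing the results lexicographically.

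\begin{definition}[Influence graph]
The influence graph has vertex set $I$, and an edge $i\to j$ for $i\ne j$ if $u_j(a)\neq u_j(a_i',a_{-i})$ for some action profile $a$ and some $a_i'\in A_i$.
\end{definition}

Interdependence requires that at \emph{every} action profile, every nonempty proper group of players can change some outsider's payoff. Changing the group's actions one at a time exhibits an edge that leaves the group. Hence interdependent games have strongly connected influence graphs.

\subsection{Hypotheses and Tests}\label{sec:tests}

Play is divided into epochs of $T$ rounds. During an epoch each player holds a \emph{hypothesis} $z_i=(b_i,\pi_i)$, made of a belief and a strategy, and draws her actions independently from $\pi_i$. Theorems~\ref{thm:weights} and~\ref{thm:welfare} use only the following structure.

\begin{definition}[Testing model]\label{def:model}
A testing model consists of:
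\begin{enumerate}[(i)]
\item finite hypothesis sets $\Z_i$, with anticipated utilities $v_i:\Z_i\to[0,1]$;
\item for each state $z\in\Z=\prod_i\Z_i$, a set $D(z)\subseteq I$ of inconsistent players;
\item for each $z$, a joint law for the verdicts, pass or reject, that the players' tests would return after an epoch at $z$. Given $z$, the verdicts are independent of the past. They may be correlated across players.
\end{enumerate}
The consistent states are $\Zd=\{z:D(z)=\emptyset\}$. For $z\in\Zd$, let $\alpha(z)$ be the probability that at least one verdict is a rejection. We write $v(z)=(v_i(z_i))_{i\in I}$.
\end{definition}

We consider three instances. For an integer $M\ge2$, put $\epsilon_M=3nd/M$ and $\tau_M=2^{-M}$.

\paragraph{Model L (logit responses).} This is the model of \citet{YW2025}. Beliefs are $b_i=(b_{ij})_{j\neq i}\in\prod_{j\ne i}\Delta_j^M$, the strategy is $\pi_i(a_i)\propto\exp(U_i(a_i,b_i)/\sigma)$, and $v_i=U_i(\pi_i,b_i)$. Player $i$ is consistent if $\|b_i-\pi_{-i}\|_2\le\tau$, where both arguments are stacked vectors of individual strategies. Their Proposition~1 provides tests with arbitrarily small errors of both types. Their Proposition~2 shows that $\Zd$ is nonempty and consists of $\epsilon$-Nash equilibria if $\sigma$, then $\tau$, and then $1/M$ are chosen small enough.

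\paragraph{Model O (observed actions).} A hypothesis is any pair of $b_i\in\prod_{j\ne i}\Delta_j^M$ and $\pi_i\in\Delta_i^M$, and $v_i=U_i(\pi_i,b_i)$. Player $i$ is consistent if
\[
b_i=\pi_{-i}\qquad\text{and}\qquad v_i\ge\max_{a_i}U_i(a_i,b_i)-\epsilon_M .
\]

\paragraph{Model P (own payoffs only).} This model is in the spirit of regret testing \citep{FY2006}. Before play begins, each player independently draws a private tremble $\zeta_i$, uniformly from $\Delta_i$. A hypothesis is any pair of a payoff forecast $b_i\in\{0,\tau_M,2\tau_M,\dots,1\}^{A_i}$ and a strategy $\pi_i=(1-\frac1M)p_i+\frac1M\zeta_i$ with $p_i\in\Delta_i^M$. Here $v_i=\sum_{a_i}\pi_i(a_i)b_i(a_i)$. Player $i$ is consistent if
\[
\max_{a_i}|b_i(a_i)-U_i(a_i,\pi_{-i})|\le\tau_M\qquad\text{and}\qquad v_i\ge\max_{a_i}b_i(a_i)-\epsilon_M .
\]

\begin{proposition}\label{prop:tests}
Consider Model O, or Model P with $\zeta_i(a_i)\ge1/M$ for all $i$ and $a_i$. For every $\eta\in(0,1)$ there are tests, with an epoch length that depends only on $n,d,M,\eta$, such that:
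\begin{enumerate}[(i)]
\item at every $z\in\Zd$, the profile $\pi$ is a $2\epsilon_M$-Nash equilibrium and $\|v(z)-U(\pi)\|_\infty\le\epsilon_M$;
\item at every state, each inconsistent player passes with probability at most $\eta$;
\item for every Nash equilibrium $\pi^*$ there is $z^*\in\Zd$ with $\|v(z^*)-U(\pi^*)\|_\infty\le\epsilon_M$ and $\alpha(z^*)\le\eta$.
\end{enumerate}
In Model O a player's test uses her own payoff function and the observed actions. In Model P it uses only her own actions and realized payoffs.
\end{proposition}

The proof is in Appendix~\ref{app:tests}.

\begin{remark}
The Markov-game model of \citet{WW2026} is also a testing model. A hypothesis is a belief with its smooth best-response policy, and $v_i$ is the rescaled discounted value. Condition (iii) of Definition~\ref{def:model} holds because their epochs restart the game.
\end{remark}

\section{Learning Dynamics and Stochastically Stable Set}

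This section defines the dynamics and states the three theorems.

\subsection{Learning with Random Patience}

A \emph{patience law} for player $i$ assigns to each $v_i\in[0,1]$ the distribution of a positive integer $L_i$. We describe it by the survival function $S_i(t\mid v_i)=\Pr(L_i\ge t)$, $t\geq1$. The law is \emph{bounded by $N$} if $S_i(N+1\mid v_i)=0$ for all $v_i$. It is \emph{monotone} if $S_i(t\mid v_i)$ is nondecreasing in $v_i$ for each $t$, so that a more satisfied player is more patient.

Algorithm~\ref{alg} has two further inputs, both taken from \citet{YW2025}:
\begin{itemize}
\item testing probabilities $\gamma_i\in(0,1]$, whose minimum we denote by $\gamma$;
\item resampling kernels $\psi_i$ with $\psi_i(z_i'\mid z_i)\ge\lambda>0$ for all $z_i,z_i'\in\Z_i$.
\end{itemize}
All private randomizations are independent. A player who resamples draws a new counter even if she happens to draw the same hypothesis.

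\begin{algorithm}[ht]
Each player $i$ starts with some $z_i\in\Z_i$ and draws a counter $\ell_i$ from $S_i(\cdot\mid v_i(z_i))$\;
\For{epoch $k=1,2,\dots$}{
 The players use the strategies in $z$ for $T$ rounds\;
 \For{each player $i$, independently with probability $\gamma_i$}{
  Test $z_i$ on the data of this epoch, and set $\ell_i\leftarrow\ell_i-1$\;
  \If{the test rejects or $\ell_i=0$}{
   Resample: replace $z_i$ by a draw from $\psi_i(\cdot\mid z_i)$\;
   Draw $\ell_i$ from $S_i(\cdot\mid v_i(z_i))$, using the new $z_i$\;
  }
 }
}
\caption{Hypothesis Testing with Random Patience}\label{alg}
\end{algorithm}

Equivalently, a player whose hypothesis passes its $t$-th test explores with probability $1-S_i(t+1\mid v_i)/S_i(t\mid v_i)$. For the geometric law
\begin{equation}\label{eq:geom}
S_i(t\mid v_i)=\bigl(1-\xi^{f_i(v_i)}\bigr)^{t-1},\qquad \xi\in(0,1),
\end{equation}
this probability is $\xi^{f_i(v_i)}$ at every age. Model L with \eqref{eq:geom} is therefore exactly the algorithm of \citet{YW2025}.

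\subsection{Long-Run Frequencies and Welfare Selection}

The central quantity is the expected minimum of independent patience draws,
\[
\Lambda(v)=\E\Bigl[\min_{i\in I}L_i\Bigr]=\sum_{t\ge1}\prod_{i\in I}S_i(t\mid v_i).
\]
Define the \emph{weight} of a state by $w(z)=\Lambda(v(z))$ if $z\in\Zd$, and $w(z)=1$ otherwise.

The first assumption says that one player's change of hypothesis can spread until everyone is inconsistent.

\begin{assumption}[Contagion]\label{as:contagion}
There is an integer $m\geq 1$ with the following property. For every state $x^0$ and player $i$, there are states $x^1,\dots,x^s$ with $1\le s\le m$ such that $x^1$ agrees with $x^0$ outside $\{i\}$, $x^{h+1}$ agrees with $x^h$ outside $D(x^h)$ for $1\le h<s$, and $D(x^s)=I$.
\end{assumption}

Assumption~2 of \citet{YW2025} and Assumption~5 of \citet{WW2026} require a belief of player $i$ that makes everyone inconsistent at once. They imply Assumption~\ref{as:contagion} with $m=1$. In Models O and P we can prove the assumption (Appendix~\ref{app:contagion}).

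\begin{proposition}\label{prop:contagion}
In Model O, Assumption~\ref{as:contagion} holds with $m=1$ for every game and every $M\ge n$. In Model P, if the influence graph is strongly connected, then for almost every $\zeta$ it holds with $m=n-1$ for all sufficiently large $M$.
\end{proposition}

The second assumption asks for tests that are accurate on the time scale of the patience laws.

\begin{assumption}[Accuracy]\label{as:accuracy}
\leavevmode
\begin{enumerate}[(a)]
\item All weights are finite, and at every state each inconsistent player passes with probability at most $1/(2n)$.
\item Every $z\in\Zd$ satisfies
\begin{equation}\label{eq:accurate}
\sum_{t\ge1}(1-\alpha(z))^{t-1}\prod_{i\in I}S_i(t\mid v_i(z_i))\ \ge\ \frac{w(z)}2 .
\end{equation}
\end{enumerate}
\end{assumption}

When $w(z)$ is finite, \eqref{eq:accurate} holds for all small enough $\alpha(z)$ by monotone convergence. For laws bounded by $N$, it holds if $\alpha(z)\le1/(2N)$. For geometric laws, the left side is at least $1/(\alpha(z)+1/w(z))$, so it holds if $\alpha(z)\le1/w(z)$.

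\begin{theorem}\label{thm:weights}
Suppose that Assumptions~\ref{as:contagion} and~\ref{as:accuracy}(a) hold, and put
\[
\rho=\Bigl(\frac{(\gamma\lambda)^n}{2}\Bigr)^{m+1},\qquad
K=\frac{4\,n!}{\gamma}\Bigl(\frac{m+1}{\rho}\Bigr)^{n+1}.
\]
The fraction of epochs spent at each state $z$ converges almost surely to a constant $\mu_z>0$ that does not depend on the initial state. If $z$ is inconsistent or satisfies \eqref{eq:accurate}, then
\begin{equation}\label{eq:ratio}
\frac{\mu_y}{\mu_z}\le K\,\frac{w(y)}{w(z)}\qquad\text{for all }y\in\Z .
\end{equation}
In particular, if Assumption~\ref{as:accuracy}(b) also holds, then
\begin{equation}\label{eq:twosided}
\frac1K\cdot\frac{w(z)}{\sum_{y}w(y)}\ \le\ \mu_z\ \le\ K\cdot\frac{w(z)}{\sum_yw(y)}\qquad\text{for all }z\in\Z .
\end{equation}
\end{theorem}

The constant $K$ does not depend on the patience laws. To use this, let the laws and the tests vary with a parameter $\xi\in(0,1)$, while $\Z$, $v$, $D$, $\gamma_i$ and $\psi_i$ stay fixed. Write $\mu^\xi$ for the long-run frequencies. For geometric laws the state is an irreducible Markov chain and $\mu^\xi$ is its stationary distribution.

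\begin{definition}[after \citealp{Young1993}]
A state $z$ is stochastically stable if $\liminf_{\xi\to0}\mu_z^\xi>0$. The set of these states is $\Z^*$.
\end{definition}

\begin{theorem}\label{thm:welfare}
In each case below there is a family of bounded patience laws, depending only on $n$, $\xi$ and the criterion, for which the conclusion holds in every testing model that has $\Zd\ne\emptyset$ and satisfies Assumptions~\ref{as:contagion} and~\ref{as:accuracy} for small $\xi$.
\begin{enumerate}[(i)]
\item For any welfare function $W$, we have $\mu^\xi(\Z^*)\to1$ and
\begin{equation}\label{eq:argmax}
\Z^*=\Bigl\{z\in\Zd\ \Big|\ W(v(z))=\max_{y\in\Zd}W(v(y))\Bigr\}.
\end{equation}
\item For any nondecreasing welfare function $W$, the laws are monotone and the mass of the set on the right of \eqref{eq:argmax} tends to one.
\item For the leximin order, the laws are monotone, $\mu^\xi(\Z^*)\to1$, and $\Z^*$ is the set of $z\in\Zd$ whose vector $v(z)$ is leximin-maximal in $v(\Zd)$.
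\end{enumerate}
\end{theorem}

Part (i) assumes no separability, concavity, symmetry or monotonicity. In Model L it holds under the same conditions on the game and on $\sigma,\tau,M$ as the theorem of \citet{YW2025}. Part (iii) selects a subset of the max-min states, all of which are Pareto efficient in $v(\Zd)$. The next result treats two simple families of laws; its proof is in Appendix~\ref{app:laws}.

\begin{corollary}\label{cor:laws}
Let $f_i:[0,1]\to(0,\infty)$, and let $g_1(z)\le\dots\le g_n(z)$ be the numbers $f_i(v_i(z_i))$ in increasing order. Consider either of the following.
\begin{enumerate}[(i)]
\item The geometric law \eqref{eq:geom}, with $\Phi(z)=g_1(z)$.
\item The power law $S_i(t\mid v_i)=\bigl(1+(t-1)\xi^{f_i(v_i)}\bigr)^{-\beta}$, where $\beta>1/n$ and $1/\beta$ is not an integer, with $\kappa=\lceil1/\beta\rceil$ and
\[
\Phi(z)=\beta\sum_{j<\kappa}g_j(z)+\bigl(1-(\kappa-1)\beta\bigr)g_\kappa(z).
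\]
\end{enumerate}
Suppose that $\Zd\ne\emptyset$ and that Assumptions~\ref{as:contagion} and~\ref{as:accuracy} hold for small $\xi$. Let $\Phi^*=\max_{\Zd}\Phi$. Then $\mu_z^\xi=\Theta(\xi^{\Phi^*-\Phi(z)})$ for $z\in\Zd$, and $\mu_z^\xi=\Theta(\xi^{\Phi^*})$ for $z\notin\Zd$. In particular, $\Z^*$ is the set of maximizers of $\Phi$ on $\Zd$.
\end{corollary}

In case (i), Assumption~\ref{as:accuracy} holds for small $\xi$ whenever the test errors are $O(\xi^{\bar u})$ with $\bar u>\Phi^*$. The tests of \citet{YW2025} and \citet{WW2026} satisfy this, so case (i) recovers their characterizations and adds the rates. In case (ii), the exploration probability at the $t$-th passed test is approximately $\beta/(t+\xi^{-f_i(v_i)})$. The criterion is the minimum when $\beta>1$, and it tends to the average as $\beta\downarrow1/n$.

\paragraph{Example 1 (Age dependence is needed):} Consider the game
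\[
\begin{array}{|c|c|c|}\hline
 & X & Y\\\hline
X & (0.4,\,0.4) & (0,\,0)\\\hline
Y & (0,\,0) & (0.2,\,1)\\\hline
\end{array}
\]
in Model O, with tests that satisfy Assumption~\ref{as:accuracy}. The equilibrium payoffs are $(0.4,0.4)$, $(0.2,1)$ and $(2/15,2/7)$. Fix $M$ so large that every consistent utility vector is within $0.01$ of one of these. With $f_i(v_i)=1+v_i$, geometric patience selects states near $(X,X)$. The power law with $\beta=0.6$ maximizes $0.6\min_iv_i+0.4\max_iv_i$, and selects states near the utilitarian optimum $(Y,Y)$.

No monotone age-independent rule selects the utilitarian optimum both in this game and in the game with the players exchanged. Let player $i$ explore with any probability $p_i^\xi(v_i)>0$ that is nonincreasing in $v_i$. Then $\Lambda(v)\cdot\max_ip_i^\xi(v_i)\in[\frac12,1]$. By symmetry, suppose that $p_1^\xi(0.3)\ge p_2^\xi(0.3)$ along a sequence $\xi\to0$. Each state near $(Y,Y)$ has weight at most $1/p_1^\xi(0.3)$, and the consistent state that plays $(X,X)$ has weight at least $1/(2p_1^\xi(0.3))$. By \eqref{eq:ratio}, the mass near $(Y,Y)$ stays bounded away from one along this sequence.

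\subsection{Selection among Exact Nash Equilibria}

Theorem~\ref{thm:welfare} optimizes over the consistent states of a fixed grid. Since $K$ is explicit, we can refine the grid and lower $\xi$ during play, on a schedule that ignores the payoffs. Players are assumed to know their own index, the sizes of the action sets, the function $W$ and the current round.

\begin{theorem}\label{thm:exact}
Fix the action sets and a welfare function $W$. In each setting below there is one learning rule, which runs Algorithm~\ref{alg} in consecutive phases on a payoff-independent schedule, such that the mixed profile $\pi(t)$ of round $t$ almost surely satisfies
\[
\lim_{t\to\infty}\frac1t\,\bigl|\{t'\le t:\ \mathrm{dist}(\pi(t'),\NE_W)>\delta\}\bigr|=0\qquad\text{for every }\delta>0 .
\]
\begin{enumerate}[(i)]
\item Each player knows her own payoff function and observes all actions. The conclusion holds in every game.
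\item Each player observes only her own actions and realized payoffs. The conclusion holds in every game whose influence graph is strongly connected.
\end{enumerate}
\end{theorem}

The two rules use Models O and P, in which a player who is searching may try a strategy that is not a best response. We do not claim that Assumption~\ref{as:contagion} can be dropped in Model L. With observed actions, unrestricted rules could simply encode payoff tables in play \citep[see][]{HM2010}; the point of (i) is that testing, resampling and waiting suffice. Compared with \citet{PY2012}, part (ii) covers mixed equilibria and arbitrary $W$, under a weaker condition on the game.

Part (ii) cannot hold in all games. Let $W=v_1+v_2$ and $u_1\equiv0$, and let $u_2$ be either $\one\{a_1=X\}$ or $\one\{a_1=Y\}$. Player~1 sees the same feedback in the two games, but their optimal equilibria require different actions from her.

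\paragraph{Example 2 (An optimum that logit responses miss):} In the game
\[
\begin{array}{|c|c|c|}\hline
 & X & Y\\\hline
X & (1,\,1) & (0,\,1)\\\hline
Y & (1,\,0) & (0.5,\,0.5)\\\hline
\end{array}
\]
the unique max-min Nash equilibrium is $(X,X)$. Since $Y$ weakly dominates $X$, a logit response gives $X$ probability at most $1/2$. Thus no state of Model L pays either player more than $3/4$, whatever the parameters. With $W=\min(v_1,v_2)$, both rules of Theorem~\ref{thm:exact} converge in frequency to $(X,X)$.

\section{Proof of Theorem \ref{thm:weights}}\label{sec:proof1}

The proof has three steps. We first show that the players restart together at any given state after a bounded expected number of revisions, whatever patience they draw. We then bound the time spent at each state before such a restart. Finally, we bound from below the time spent at the restart state and apply the renewal-reward theorem.

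\subsection{Restarts}

Fix a state $z$. An epoch is a \emph{revision} if at least one player resamples at its end. It is a \emph{restart} if all players resample and the new state is $z$. Number the revisions $1,2,\dots$, and treat the initialization as revision $0$. Let $Y_r$ be the state after revision $r$. Let $H_r$ be the number of epochs after revision $r$, up to and including revision $r+1$. Let $R\ge1$ be the number of the first revision that is a restart.

We draw all patience values in advance. Let
\[
\Tab=\bigl(L(i,y_i,r):\ i\in I,\ y_i\in\Z_i,\ r\ge0\bigr)
\]
be independent random variables, where $L(i,y_i,r)$ has survival function $S_i(\cdot\mid v_i(y_i))$. The table $\Tab$ is independent of the randomness that drives the testing decisions, the verdicts and the hypothesis draws. A player who adopts $y_i$ at revision $r$ takes $L(i,y_i,r)$ as her counter. The entries used at revision $r$ are chosen without consulting any entry with index $r$ or higher, so this construction has the law of Algorithm~\ref{alg}. Let $\F_r$ be generated by $\Tab$ and the history up to the end of revision $r$.

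\begin{lemma}\label{lem:sojourn}
On the event $Y_r=y$,
\[
\E[H_r\mid\F_r]\le\frac1\gamma\min_{i\in I}\max_{0\le r'\le r}L(i,y_i,r').
\]
If $y\notin\Zd$, then also $\E[H_r\mid\F_r]\le2/\gamma$. In particular, there are almost surely infinitely many revisions.
\end{lemma}

\begin{proof}
The counter $\ell_i$ was set to $L(i,y_i,r')$ for some $r'\le r$ and has not increased since. The next revision occurs no later than player $i$'s $\ell_i$-th further test, which takes $\ell_i/\gamma_i$ epochs on average. This gives the first bound. If $i\in D(y)$, then in each epoch at $y$ she tests and rejects with probability at least $\gamma/2$. This gives the second.
\end{proof}

\begin{lemma}\label{lem:restart}
For every initial state and every assignment of positive integers to the table,
\[
\Pr(R>r\mid\Tab)\le(1-\rho)^{\lfloor r/(m+1)\rfloor}\qquad\text{for all }r\ge0.
\]
\end{lemma}

\begin{proof}
It suffices to show that, given $\F_r$, one of the next $m+1$ revisions is a restart with probability at least $\rho$. Put $x^0=Y_r$. At revision $r+1$, reveal the set of players who resample before revealing their draws, and let $i$ be its smallest member. Take $x^1,\dots,x^s$ from Assumption~\ref{as:contagion} for $(x^0,i)$, and put $x^{s+1}=z$. Each $D(x^h)$ with $1\le h\le s$ is nonempty: otherwise $x^h=\dots=x^s$, contradicting $D(x^s)=I$.

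With probability at least $\lambda^n$, every resampling player $j$ draws $x_j^1$. The remaining players differ from $i$ and already hold their coordinates of $x^1$. The state then becomes $x^1$.

Now suppose that the state is $x^h$ with $1\le h\le s$, and that the counters are arbitrary. In the next epoch, all members of $D(x^h)$ test with probability at least $\gamma^n$. Independently, all their verdicts are rejections with probability at least $1/2$, by Assumption~\ref{as:accuracy}(a) and a union bound. Given this and the full set of resampling players, each resampling player $j$ draws $x_j^{h+1}$ with joint probability at least $\lambda^n$. A player who does not resample lies outside $D(x^h)$, and so already holds her coordinate of $x^{h+1}$. Thus, with probability at least $(\gamma\lambda)^n/2$, this epoch is a revision that leads to $x^{h+1}$. For $h=s$ it is a restart.

The whole sequence uses $s+1\le m+1$ revisions and has probability at least $\lambda^n((\gamma\lambda)^n/2)^s\ge\rho$.
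\end{proof}

\subsection{Time Spent before a Restart}

Let $V_y$ be the number of epochs played at state $y$, up to and including the first restart. The counters with which the process arrives at $y$ are dependent, and need not have the laws of fresh draws. Lemma~\ref{lem:restart} lets us bypass this, because its bound holds for every value of the table.

\begin{lemma}\label{lem:upper}
For every initial state and every $y\in\Z$, we have $\E[V_y]\le Kw(y)/2$.
\end{lemma}

\begin{proof}
We have $V_y=\sum_{r\ge0}\one\{R>r,\,Y_r=y\}H_r$, and the indicator is $\F_r$-measurable. Put $q_r=(1-\rho)^{\lfloor r/(m+1)\rfloor}$. If $y\notin\Zd$, Lemmas~\ref{lem:sojourn} and~\ref{lem:restart} give $\E[V_y]\le(2/\gamma)\sum_rq_r$. If $y\in\Zd$, they give
\begin{align*}
\E[V_y\mid\Tab]
&\le\frac1\gamma\sum_{r\ge0}q_r\min_{i}\max_{r'\le r}L(i,y_i,r')\\
&\le\frac1\gamma\sum_{r\ge0}q_r\sum_{(r_1,\dots,r_n)\in\{0,\dots,r\}^n}\min_iL(i,y_i,r_i).
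\end{align*}
The second line holds because one term of the inner sum uses a maximizing index for every player. For each fixed $(r_1,\dots,r_n)$ the entries are independent, so their minimum has mean $w(y)$. In both cases, therefore,
\[
\E[V_y]\le\frac{2w(y)}\gamma\sum_{r\ge0}(r+1)^nq_r .
\]
Group the terms by $h=\lfloor r/(m+1)\rfloor$. Since $r+1\le(m+1)(h+1)$ and $(h+1)^n\le n!\binom{h+n}{n}$,
\[
\sum_{r\ge0}(r+1)^nq_r\le(m+1)^{n+1}n!\sum_{h\ge0}\binom{h+n}n(1-\rho)^h=n!\Bigl(\frac{m+1}\rho\Bigr)^{n+1}.\qedhere
\]
\end{proof}

\subsection{Renewal Cycles}

\begin{lemma}\label{lem:lower}
Suppose that the process starts at $z$, and that $z$ is inconsistent or satisfies \eqref{eq:accurate}. Then $\E[V_z]\ge w(z)/2$.
\end{lemma}

\begin{proof}
Always $V_z\ge1$, which settles the inconsistent case. Let $z\in\Zd$. If all initial counters are at least $t$ and no verdict in the first $t-1$ epochs is a rejection, then nobody resamples in those epochs, and $V_z\ge t$. This event has probability $(1-\alpha(z))^{t-1}\prod_iS_i(t\mid v_i(z_i))$. Sum over $t$ and use \eqref{eq:accurate}.
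\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:weights}]
After a restart, the state is $z$ and all counters are fresh. The restarts therefore split the process into an initial segment followed by independent, identically distributed cycles. By Lemma~\ref{lem:upper}, the initial segment and the cycles have finite expected length. By the renewal-reward theorem, the fraction of epochs at $y$ converges almost surely, from any initial state, to
\[
\mu_y=\frac{\E_z[V_y]}{\sum_x\E_z[V_x]},
\]
where $\E_z$ refers to the process started at $z$. The fraction of epochs is defined without reference to $z$, so this formula is valid for every choice of $z$. In particular $\mu_z>0$ and $\mu_y/\mu_z=\E_z[V_y]/\E_z[V_z]$. Lemmas~\ref{lem:upper} and~\ref{lem:lower} now give \eqref{eq:ratio}.

Under Assumption~\ref{as:accuracy}(b), we have $\mu_yw(z)\le K\mu_zw(y)$ for all pairs. Summing over $y$ gives the lower bound in \eqref{eq:twosided}, and summing over $z$ gives the upper bound.
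\end{proof}

\section{Proof of Theorem \ref{thm:welfare}}

By Theorem~\ref{thm:weights}, it remains to determine which functions $\Lambda$ can arise. We construct laws for step functions, and then show that every continuous function that is at least one is attained up to an additive constant.

\begin{lemma}\label{lem:boxes}
Let $Q_k=\prod_iQ_{ik}\subseteq[0,1]^n$ be product sets and let $c_k$ be positive integers, for $k=1,\dots,q$. Put $G=\sum_kc_k\one_{Q_k}$. There are bounded patience laws with $G\le\Lambda\le G+2$ on $[0,1]^n$. If every $Q_{ik}$ has the form $[a,1]$, the laws are monotone.
\end{lemma}

\begin{proof}
Let $c=\sum_kc_k$. Starting at $t=2$, lay out consecutive blocks of integers $B_1,\dots,B_q$ with $|B_k|=c_k\,c^{\,n(k-1)}$. Set $S_i(1\mid v_i)=1$, set $S_i(t\mid v_i)=0$ after the last block, and for $t\in B_k$ set
\[
S_i(t\mid v_i)=\begin{cases}c^{-(k-1)},&v_i\in Q_{ik},\\ c^{-k},&v_i\notin Q_{ik}.\end{cases}
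\]
The value on $B_k$ is at least $c^{-k}$ and the value on $B_{k+1}$ is at most $c^{-k}$, so this is a survival function. It is nondecreasing in $v_i$ if each $Q_{ik}$ has the form $[a,1]$. Let $e_k(v)$ be the number of players with $v_i\notin Q_{ik}$. Then
\[
\Lambda(v)=1+\sum_k|B_k|\,c^{-n(k-1)-e_k(v)}=1+\sum_kc_k\,c^{-e_k(v)} .
\]
The terms with $e_k(v)=0$ add up to $G(v)$. The others add up to at most $\sum_kc_k/c=1$.
\end{proof}

\begin{lemma}\label{lem:approx}
For every continuous $F:[0,1]^n\to[1,\infty)$ there are bounded patience laws with $F\le\Lambda\le F+4\le5F$.
\end{lemma}

\begin{proof}
Partition $[0,1]^n$ into finitely many products of intervals $Q_k$, on each of which $F$ varies by at most one. With $c_k=\lceil\sup_{Q_k}F\rceil$ we have $F\le G\le F+2$. Apply Lemma~\ref{lem:boxes}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:welfare}]
In (i) and (ii), add a constant so that $W\ge1$, and put $W^*=\max_{z\in\Zd}W(v(z))$.

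(i) Apply Lemma~\ref{lem:approx} to $F=\xi^{-W}$. Then $w(z)=\Theta(\xi^{-W(v(z))})$ on $\Zd$, and $\sum_yw(y)=\Theta(\xi^{-W^*})$. By \eqref{eq:twosided}, $\mu_z^\xi=\Theta(\xi^{W^*-W(v(z))})$ for $z\in\Zd$, and $\mu_z^\xi=\Theta(\xi^{W^*})$ otherwise. So $\mu_z^\xi$ is bounded away from zero at the maximizers and tends to zero elsewhere.

(ii) Let $J=\lceil\log(1/\xi)\rceil$. Apply Lemma~\ref{lem:boxes} with one set $Q_x=\prod_i[x_i,1]$ for each $x\in\{0,\frac1J,\dots,1\}^n$, and with $c_x=\lceil\xi^{-W(x)}\rceil$. The laws are monotone. If $v\in Q_x$, then $c_x\le2\xi^{-W(v)}$ because $W$ is nondecreasing. Also, $v\in Q_x$ for some $x$ within $1/J$ of $v$. Hence
\[
\xi^{-W(v)+\omega(1/J)}\le\Lambda(v)\le2(J+1)^n\xi^{-W(v)}+2,
\]
so $\log\Lambda(v)/\log(1/\xi)\to W(v)$. By \eqref{eq:twosided}, the mass of every state that is not a consistent maximizer tends to zero.

(iii) We use a two-point law, which plays the role of the content and discontent moods of \citet{PY2012} and \citet{MYP2014}, together with the standard approximation of leximin by steep exponentials. Let $N=\lceil\exp((n+1)\xi^{-2})\rceil$. Let $L_i=N+1$ with probability $\exp(-\xi^{v_i-2})$, and $L_i=1$ otherwise. This law is monotone, and
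\[
\Lambda(v)=1+N\exp\Bigl(-\sum_i\xi^{v_i-2}\Bigr)\ge\exp(\xi^{-2})\to\infty .
\]
Vectors that are tied in the leximin order have equal $\Lambda$. Suppose that $v$ is strictly better than $v'$, that both are sorted increasingly, and that they first differ in position $j$. Then $v_j>v_j'$, and
\[
\sum_i\xi^{v_i'-2}-\sum_i\xi^{v_i-2}\ \ge\ \xi^{v_j'-2}\bigl(1-n\,\xi^{v_j-v_j'}\bigr)\to\infty .
\]
Thus $\Lambda(v')/\Lambda(v)\to0$, and the claim follows from \eqref{eq:twosided}.
\end{proof}

\section{Proof of Theorem \ref{thm:exact}}

We define one stationary rule for each $M$, bound its errors over a finite horizon, and then run these rules in sequence. Use Model O for part (i) and Model P for part (ii). In Model P, the same $\zeta$ is kept throughout. As before, assume $W\ge1$.

\paragraph{Step 1: The rule for a fixed $M$.} Take $\gamma_i=1$, uniform resampling, $\lambda=1/\max_i|\Z_i|$ and $m=n$. Then $|\Z|$ and the constants $\rho_M,K_M$ of Theorem~\ref{thm:weights} depend only on $M$ and the action sets. Choose $\xi\in(0,1)$ with
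\[
5K_M|\Z|\,\xi^{1/M}\le1/M .
\]
Take the laws of Lemma~\ref{lem:approx} for $F=\xi^{-W}$, bounded by some $N_M$. Take the tests of Proposition~\ref{prop:tests} with $\eta=1/(2nN_M)$, and let $T_M$ be their epoch length. None of these parameters depends on the payoffs or on $\zeta$.

Fix a game as in the theorem and some $\pi^*\in\NE_W$. In Model P, also fix a $\zeta$ with full support for which Proposition~\ref{prop:contagion} applies; almost every $\zeta$ qualifies. For all large $M$, Assumptions~\ref{as:contagion} and~\ref{as:accuracy}(a) hold, and the state $z^*$ of Proposition~\ref{prop:tests}(iii) satisfies \eqref{eq:accurate}.

Call $y$ \emph{good} if $y\in\Zd$ and $W(v(y))\ge W(v(z^*))-1/M$, and \emph{bad} otherwise. Every bad state has $w(y)/w(z^*)\le5\xi^{1/M}$; for inconsistent $y$ this uses $w(z^*)\ge1/\xi$. By \eqref{eq:ratio},
\begin{equation}\label{eq:bad}
\mu(\text{bad states})\le1/M .
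\end{equation}
By Proposition~\ref{prop:tests}, the profile $\pi$ of a good state is a $2\epsilon_M$-Nash equilibrium with
\[
W(U(\pi))\ge W(U(\pi^*))-2\omega(\epsilon_M)-1/M .
\]
Every limit point of such profiles as $M\to\infty$ belongs to $\NE_W$. Since $\Delta$ is compact, for each $\delta>0$ all good profiles are within $\delta$ of $\NE_W$ once $M$ is large.

\paragraph{Step 2: A finite horizon.} Consider restarts at $z^*$. Everyone tests in every epoch, so revisions are at most $N_M$ epochs apart. By Lemma~\ref{lem:restart}, from any state and any counters the expected time to a restart is at most $h_M=N_M(n+1)/\rho_M$. Put $k_M=\lceil Mh_M\rceil$, which again does not depend on the game.

Let $C_0$ be the length of the initial segment. Let $C_1,C_2,\dots$ be the cycle lengths, and let $C_j'$ count the bad epochs of cycle $j$. By \eqref{eq:bad}, $\E[C_1']\le\E[C_1]/M$. Let $\nu\geq0$ be the first index with $C_0+\dots+C_\nu\ge k_M$. It is a bounded stopping time. The sum $C_0+\dots+C_\nu$ is the time of the first restart at or after epoch $k_M$, so its mean is at most $k_M+h_M$. By Wald's identity, the expected number of bad epochs among the first $k_M$ is at most
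\begin{equation}\label{eq:horizon}
\E[C_0]+\E[\nu]\,\E[C_1']\le h_M+\frac{\E[\nu]\,\E[C_1]}M\le h_M+\frac{k_M+h_M}M\le\frac{3k_M}M .
\end{equation}

\paragraph{Step 3: Concatenation.} In phase $s=1,2,\dots$, the players draw fresh uniform hypotheses and fresh counters, and run the rule with $M=M(s)$ for $k_{M(s)}$ epochs. The phase lasts $t_s=k_{M(s)}T_{M(s)}$ rounds. Choose $M(s)\to\infty$ so slowly that $t_s=O(s^{1/4})$.

Let $X_s\in[0,t_s]$ be the number of rounds of phase $s$ played at bad states. Given $\zeta$, these variables are independent, and $\sum_s\mathrm{Var}(X_s)/s^2<\infty$. Kolmogorov's strong law gives $\sum_{j\le s}(X_j-\E[X_j])=o(s)$ almost surely. By \eqref{eq:horizon}, $\E[X_s]\le3t_s/M(s)$ for large $s$. Since $\sum_{j\le s}t_j\ge s$, it follows that $\sum_{j\le s}X_j=o(\sum_{j\le s}t_j)$. An unfinished phase adds only $O(s^{1/4})$ rounds. Hence the bad rounds have density zero almost surely, and Step~1 completes the proof.\hfill$\square$

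\section{Concluding Remarks}

In learning by episodic hypothesis testing, an equilibrium is visited in proportion to the expected time until its first player loses patience, up to a constant factor. Geometric patience turns this into the max-min criterion, power laws give rank-weighted averages, and general laws give every continuous welfare function. Our guarantees concern the long run only. The constant $K$ is large, and the patience bound in Lemma~\ref{lem:boxes} is exponential in the number of boxes. Two questions remain open: the shortest time scale on which a given welfare function can be selected, and which patience laws players would adopt if they chose them strategically.

\begin{thebibliography}{99}

\bibitem[Bergin and Lipman(1996)]{BL1996}
Bergin, J. and Lipman, B.~L. (1996). Evolution with state-dependent mutations. \emph{Econometrica}, 64(4):943--956.

\bibitem[Carbery and Wright(2001)]{CW2001}
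Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb{R}^n$. \emph{Mathematical Research Letters}, 8(3):233--248.

\bibitem[Foster and Young(2003)]{FY2003}
Foster, D.~P. and Young, H.~P. (2003). Learning, hypothesis testing, and Nash equilibrium. \emph{Games and Economic Behavior}, 45(1):73--96.

\bibitem[Foster and Young(2006)]{FY2006}
Foster, D.~P. and Young, H.~P. (2006). Regret testing: Learning to play Nash equilibrium without knowing you have an opponent. \emph{Theoretical Economics}, 1(3):341--367.

\bibitem[Germano and Lugosi(2007)]{GL2007}
Germano, F. and Lugosi, G. (2007). Global Nash convergence of Foster and Young's regret testing. \emph{Games and Economic Behavior}, 60(1):135--154.

\bibitem[Hart and Mansour(2010)]{HM2010}
Hart, S. and Mansour, Y. (2010). How long to equilibrium? The communication complexity of uncoupled equilibrium procedures. \emph{Games and Economic Behavior}, 69(1):107--126.

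\bibitem[Jindani(2022)]{Jindani2022}
Jindani, S. (2022). Learning efficient equilibria in repeated games. \emph{Journal of Economic Theory}, 205:105551.

\bibitem[Kandori et~al.(1993)]{KMR1993}
Kandori, M., Mailath, G.~J., and Rob, R. (1993). Learning, mutation, and long run equilibria in games. \emph{Econometrica}, 61(1):29--56.

\bibitem[Kiremitci et~al.(2026)]{KDS2026}
Kiremitci, S.~T., Donmez, A.~S., and Sayin, M.~O. (2026). Decentralized optimal equilibrium learning in stochastic games via single-bit feedback. arXiv:2602.12830.

\bibitem[Marden et~al.(2014)]{MYP2014}
Marden, J.~R., Young, H.~P., and Pao, L.~Y. (2014). Achieving Pareto optimality through distributed learning. \emph{SIAM Journal on Control and Optimization}, 52(5):2753--2770.

\bibitem[Pradelski and Young(2012)]{PY2012}
Pradelski, B.~S.~R. and Young, H.~P. (2012). Learning efficient Nash equilibria in distributed systems. \emph{Games and Economic Behavior}, 75(2):882--897.

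\bibitem[Wang and Wu(2026)]{WW2026}
Wang, H. and Wu, M. (2026). How learning selects equilibria and when it leads to collusion. arXiv:2610.36306.

\bibitem[Yang and Wu(2025)]{YW2025}
Yang, R. and Wu, M. (2025). Learning with episodic hypothesis testing in general games: A framework for equilibrium selection. arXiv:2507.23149.

\bibitem[Young(1993)]{Young1993}
Young, H.~P. (1993). The evolution of conventions. \emph{Econometrica}, 61(1):57--84.

\bibitem[Young(2009)]{Young2009}
Young, H.~P. (2009). Learning by trial and error. \emph{Games and Economic Behavior}, 65(2):626--643.

\end{thebibliography}

\appendix

\section{Proof of Proposition \ref{prop:tests}}\label{app:tests}

\paragraph{Consistent states.} In Model O, a consistent state has $v(z)=U(\pi)$, and $\pi$ is an $\epsilon_M$-Nash equilibrium. In Model P, consistency gives $|v_i-U_i(\pi)|\le\tau_M$ and
\[
\max_{a_i}U_i(a_i,\pi_{-i})\le\max_{a_i}b_i(a_i)+\tau_M\le v_i+\epsilon_M+\tau_M\le U_i(\pi)+\epsilon_M+2\tau_M .
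\]
Since $2\tau_M\le nd/M\le\epsilon_M$, part (i) follows.

\paragraph{Rounding an equilibrium.} Choose $p_i\in\Delta_i^M$ within $1/M$ of $\pi_i^*$ in every coordinate, and hence within $d/(2M)$ in total variation. Put $\pi_i=p_i$ in Model O and $\pi_i=(1-\frac1M)p_i+\frac1M\zeta_i$ in Model P. As $d\ge2$, in both cases $\pi_i$ is within $d/M$ of $\pi_i^*$ in total variation. Payoffs lie in $[0,1]$, so $U_i(\pi)$ and each $U_i(a_i,\pi_{-i})$ are within $nd/M$ of their values at $\pi^*$. Thus $\pi$ is a $(2nd/M)$-Nash equilibrium.

In Model O, set $b_i=\pi_{-i}$. In Model P, let $b_i(a_i)$ be a grid point within $\tau_M/2$ of $U_i(a_i,\pi_{-i})$. Then $\max_{a_i}b_i(a_i)-v_i\le2nd/M+\tau_M\le\epsilon_M$. In both models the resulting state $z^*$ is consistent, and $\|v(z^*)-U(\pi^*)\|_\infty\le nd/M+\tau_M/2\le\epsilon_M$.

\paragraph{Tests.} In both models, a player can check the second consistency condition without data, and she rejects if it fails.

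In Model O, she also rejects if the empirical frequency of some opponent's action differs from her belief by at least $1/(2M)$. By Hoeffding's inequality, all empirical frequencies have error less than $1/(2M)$, except with probability $2nd\exp(-T/(2M^2))$. Distinct grid points differ by at least $1/M$ in some coordinate. Outside the exceptional event, every verdict is therefore correct.

In Model P, she forms the unbiased estimates
\[
\hat U_i(a_i)=\frac1T\sum_{t=1}^T\frac{u_i(a^t)\,\one\{a_i^t=a_i\}}{\pi_i(a_i)}
\]
of $U_i(a_i,\pi_{-i})$, and also rejects if $|\hat U_i(a_i)-b_i(a_i)|>3\tau_M/4$ for some $a_i$. Since $\pi_i(a_i)\ge M^{-2}$, the summands lie in $[0,M^2]$. By Hoeffding's inequality, all estimates have error less than $\tau_M/4$, except with probability $2nd\exp(-T\tau_M^2/(8M^4))$. Outside the exceptional event, every inconsistent player rejects, and at $z^*$ every player passes.

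Choosing $T$ so that the exceptional probability is at most $\eta$ proves (ii) and (iii).\hfill$\square$

\section{Proof of Proposition \ref{prop:contagion}}\label{app:contagion}

\paragraph{Model O.} We have $|\Delta_i^M|\ge M+1>n-1$. Player $i$ can therefore choose $\pi_i$ different from all $n-1$ beliefs $b_{ji}$ about her, together with a belief $b_i\ne\pi_{-i}$. Everyone is then inconsistent.

\paragraph{Model P.} For each edge $i\to j$, fix actions $a_j,a_i,a_i'$ such that the polynomial
\[
P_{ij}(\pi)=U_j(a_j,a_i,\pi_{-\{i,j\}})-U_j(a_j,a_i',\pi_{-\{i,j\}})
\]
is not identically zero on $\Delta$. We first show that almost surely, for all large $M$,
\begin{equation}\label{eq:margin}
|P_{ij}(\pi)|>4\tau_M\quad\text{for every edge and every strategy profile $\pi$ of Model P.}
\end{equation}
We use the following consequence of the inequality of \citet{CW2001}: if $P$ is a nonzero polynomial of degree at most $n$ on a convex body, there is a constant $C$ such that $\{|P|\le s\}$ has relative volume at most $Cs^{1/n}$ for all $s>0$.

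The set $\Delta$ is a convex body of dimension $q=\sum_i(|A_i|-1)$ in its affine hull. For fixed $p\in\prod_i\Delta_i^M$, the profile $(1-\frac1M)p+\frac1M\zeta$ is uniform on a subset of $\Delta$ of relative volume $M^{-q}$. There are at most $(M+1)^q$ choices of $p$ and at most $n^2$ edges. Hence \eqref{eq:margin} fails with probability at most $Cn^2(M+1)^{2q}(4\cdot2^{-M})^{1/n}$, where $C$ depends only on the game. This is summable in $M$, and the Borel--Cantelli lemma proves the claim.

Assume \eqref{eq:margin}. Let $x$ be a state and $J$ a nonempty proper subset of $I$. By strong connectivity, there is an edge $i\to j$ with $i\in J$ and $j\notin J$. Consider the two strategies of player $i$ for which $p_i$ is the pure action $a_i$ or $a_i'$, and keep all other strategies as in $x$. The two resulting values of $U_j(a_j,\pi_{-j})$ differ by $(1-\frac1M)|P_{ij}(\pi)|>2\tau_M$. One of them is therefore more than $\tau_M$ away from $b_j(a_j)$. Give player $i$ the corresponding strategy. Then give each member of $J$ a forecast with one coordinate, equal to $0$ or $1$, at distance at least $1/2>\tau_M$ from its true value under the new profile.

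The new state $x'$ agrees with $x$ outside $J$, and $D(x')\supseteq J\cup\{j\}$. Apply this step to $x^0$ with $J$ consisting of the given player, and then to each $x^h$ with $J=D(x^h)$. Everyone is inconsistent after at most $n-1$ steps.\hfill$\square$

\section{Proof of Corollary \ref{cor:laws}}\label{app:laws}

Since $\Phi>0$, by \eqref{eq:twosided} it suffices to show that $w(z)=\Theta(\xi^{-\Phi(z)})$ for each $z\in\Zd$. Put $\theta_j=\xi^{-g_j(z)}$, so that $1\le\theta_1\le\dots\le\theta_n$.

(i) The minimum of the geometric variables is geometric with parameter $1-\prod_j(1-1/\theta_j)$, which lies between $1/\theta_1$ and $n/\theta_1$. Hence $\theta_1/n\le w(z)\le\theta_1$.

(ii) For $t,\theta\ge1$, the number $1+(t-1)/\theta$ lies between $\max(1,t/\theta)$ and $2\max(1,t/\theta)$. So $w(z)$ is within a factor $2^{n\beta}$ of $\sum_{t\ge1}\Gamma(t)$, where $\Gamma(t)=\prod_j\min(1,\theta_j/t)^\beta$. We have
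\begin{align*}
\prod_{j<\kappa}(\theta_j/\theta_\kappa)^\beta\le\Gamma(t)&\le\prod_{j<\kappa}(\theta_j/t)^\beta&&\text{for }t\le\theta_\kappa,\\
\Gamma(t)&\le\prod_{j\le\kappa}(\theta_j/t)^\beta&&\text{for }t>\theta_\kappa .
\end{align*}
There are at least $\theta_\kappa/2$ integers in $[1,\theta_\kappa]$. Since $(\kappa-1)\beta<1<\kappa\beta$, we also have $\sum_{t\le\theta_\kappa}t^{-(\kappa-1)\beta}=O(\theta_\kappa^{1-(\kappa-1)\beta})$ and $\sum_{t>\theta_\kappa}t^{-\kappa\beta}=O(\theta_\kappa^{1-\kappa\beta})$. Summing the bounds gives
\[
\sum_{t\ge1}\Gamma(t)=\Theta\Bigl(\theta_\kappa^{1-(\kappa-1)\beta}\prod_{j<\kappa}\theta_j^\beta\Bigr)=\Theta\bigl(\xi^{-\Phi(z)}\bigr),
\]
with constants that depend only on $n$ and $\beta$.\hfill$\square$

\end{document}
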